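# THE GAIN FROM DYNAMIC STEP-SIZES IN CLUSTERING WITH SUM-MIN OF EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering algorithm SAMBA of Sabach, Teboulle and Voldman smooths the Euclidean norm with a parameter $s$. With a constant step-size it needs, in the worst case, order $1/s$ iterations to reach an approximate critical point. We ask whether its dynamic step-size lowers this exponent, uniformly over all data-sets, and prove that it does so exactly when there are at most two clusters. The exponent is $1/2$ for one cluster, at most $5/6$ for two, and $1$ for three or more. The first result also shows that the smoothed Weiszfeld method finds a $(1+\varepsilon)$-approximate geometric median in $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations, in every dimension.

**Key words:** Clustering, smoothing, dynamic step-size, Weiszfeld's method, iteration complexity, lower bounds.

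## 1. Introduction

Center-based clustering describes a data-set $a^1,\dots,a^m\in\mathbb R^n$ by $k$ centers. To limit the influence of outliers, one may measure distances without squaring them, which leads to

$$\text{(CP-N)}\qquad \min_{x\in\mathbb R^{nk}}\ \sum_{i=1}^m\min_{1\le l\le k}\|x^l-a^i\|.$$

Sabach, Teboulle and Voldman [9] replace the norm by a smooth function within $s$ of it. Their algorithm SAMBA alternates between assigning points to centers and taking one gradient step for each center. They prove that the centers converge, and that the limit is critical for the smoothed problem.

With the step-size dictated by the Lipschitz constant, a center moves at most $s$ per iteration. Crossing a data-set of diameter $D$ then takes $D/s$ iterations. For this reason, [9, Section 5.1] introduces a *dynamic* step-size, modeled on Weiszfeld's method [12]. Its benefit is not quantified there, and the descent inequality of [9] still gives only $O(D/(\varepsilon^2s))$ iterations for gradients of size $\varepsilon$. This raises our question.

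*Does the dynamic step-size improve the worst-case dependence on $s$?*

For one cluster, Beck and Sabach [3] proved an $O(1/t)$ rate for Weiszfeld's method, with a constant depending on the data. The bounds of Beck [2] and of Pillutla, Kakade and Harchaoui [8] for the smoothed method are of order $1/(st)$ in the worst case. They give $O(\varepsilon^{-2})$ iterations for the unsmoothed problem. Better guarantees are known for other algorithms, which use momentum [7] or interior points [5]. For several clusters, alternating minimization of sum-min objectives is studied in [10], and Vattani [11] gave exponential lower bounds for k-means with a growing number of centers. We know of no earlier answer to the question for any fixed $k$.

The answer depends on $k$. In Section 3 we show that for one cluster

$$O\Big(\sqrt{D/s}\,\log(2/\varepsilon)+\varepsilon^{-1}\log(1+D/s)\Big)$$

iterations suffice. For $s\le\varepsilon D$ and small $\varepsilon$, this is optimal up to the factor $\log(2/\varepsilon)$ in the first term. In Section 4 we prove the bound $O_\varepsilon((D/s)^{5/6})$ for two clusters. Neither bound depends on $m$ or $n$. In Section 5 we show that three clusters can require $(D/s)^{1-\eta}$ iterations, for every $\eta>0$. In that construction $n$ and $\varepsilon$ depend on $\eta$, and $m$ depends also on $s$. We do not determine the exact exponent for two clusters, which lies in $[1/2,5/6]$.

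**Notation.** We write $\mu$ for the uniform probability measure on the data, in which repetitions are allowed. The coordinate vectors are $e_1,\dots,e_n$, and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. The Algorithm and a Basic Estimate

We treat the two smoothings of [9] together.

- **Direct smoothing:** $d(u)=\varrho(u)=(\|u\|^2+s^2)^{1/2}$.
- **Moreau smoothing:** $d(u)=\|u\|-s/2$ if $\|u\|>s$, and $d(u)=\|u\|^2/(2s)$ otherwise. Here $\varrho(u)=\max\{\|u\|,s\}$.

In both cases $d$ is convex, with gradient $\psi(u)=u/\varrho(u)$, and

$$\max\{\|u\|,s\}\le\varrho(u)\le\|u\|+s,\qquad |\varrho(u)-\varrho(v)|\le|d(u)-d(v)|\le\|u-v\|,\tag{2.1}$$

$$\|\psi(u)-\psi(v)\|\le2\min\{1,\|u-v\|/\varrho(u)\},\tag{2.2}$$

$$d(v)\le d(u)+\frac{\|v\|^2-\|u\|^2}{2\varrho(u)}.\tag{2.3}$$

Inequality (2.2) follows from (2.1). Inequality (2.3), which is [9, Lemma 5.1], holds because $d(u)$ is a concave function of $\|u\|^2$. The smoothed objective is

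$$F(x)=\int\min_l d(x^l-a)\,d\mu(a).$$

> **SAMBA with the dynamic step-size.** Given $x_0\in\mathbb R^{nk}$, for $t=0,1,\dots$:
>
> (1) Assign each point to a nearest center, preferring the smallest index. Call the clusters $\mathcal C_t^l$.
>
> (2) For each $l$ compute
> $$g_t^l=\int_{\mathcal C_t^l}\psi(x_t^l-a)\,d\mu,\qquad L_t^l=\int_{\mathcal C_t^l}\frac{d\mu}{\varrho(x_t^l-a)},\qquad x_{t+1}^l=x_t^l-\frac{g_t^l}{L_t^l}.$$
> A center with an empty cluster does not move.

We study
$$T_\varepsilon=\min\{t:\ \max_l\|g_t^l\|\le\varepsilon\},\qquad 0<\varepsilon\le1.$$
Let $D$ bound the diameter of the data together with the initial centers. All centers remain in the convex hull of this set, and $F$ is $1$-Lipschitz for the norm $\max_l\|x^l\|$.

Put $F_t=F(x_t)$ and $\delta_t=F_t-F_{t+1}$. By (2.3), the step of center $l$ lowers the cost of $\mathcal C_t^l$ by at least $\|g_t^l\|^2/(2L_t^l)$. Hence

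$$\|g_t^l\|^2\le2\delta_tL_t^l,\qquad\sum_t\delta_t\le D.\tag{2.4}$$

Since $L_t^l\le1/s$, we get the basic bound

$$T_\varepsilon\le 2D/(\varepsilon^2s).\tag{2.5}$$

To improve it, we must show that a moving center cannot stay close to the data for long. The following estimate uses the objective value as a clock.

**Lemma 2.1.** *Let $I_t$ be nonoverlapping real intervals of total length at most $\Delta$. Let $K>0$, $h\ge0$, $y_0\in\mathbb R$ and $r_t\ge s$. If $|y-y_0|\le Kr_t+h$ for all $t$ and all $y\in I_t$, then*
$$\sum_t\frac{|I_t|}{r_t}\le\frac{4h}s+4K\log\Big(1+\frac{\Delta}{Ks}\Big).$$

*Proof.* On $I_t$ we have $1/r_t\le2K/\big(Ks+(|y-y_0|-h)_+\big)$. Integrate over $\bigcup I_t$. The part with $|y-y_0|\le h$ contributes at most $4h/s$. The rest is largest when it lies as close to $y_0$ as possible, which gives the logarithm. □

## 3. One Cluster

Here $F$ is convex, and we drop the superscript $l$. Let $x^*$ minimize $F$ and let $R\ge\|x_0-x^*\|$. Constants in this section are absolute.

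By (2.4), $\langle g_t,x_t-x^*\rangle\ge\delta_t\ge\|g_t\|^2/(2L_t)$. Expanding the square shows, as in [3], that $\|x_t-x^*\|$ is nonincreasing. Therefore

$$F_t-F(x^*)\le R\|g_t\|.\tag{3.1}$$

We first show that few separated points of small gradient can have much data nearby.

**Lemma 3.1.** *Suppose that $J$ points $y$ have mutual distances at least $r>0$, and that each satisfies*
$$\|\nabla F(y)\|\le2\gamma,\qquad\mu\{a:\varrho(y-a)\le r/24\}\ge p>0.$$
*Then $J\le2+48\gamma/p$.*

*Proof.* The $J$ sets in the statement are disjoint, and $s\le r/24$. Take three of the points, $x,y,z$, with $xy$ a longest side. Let $u,v$ be the unit vectors from $z$ to $x,y$. Then $\langle u,v\rangle\le1/2$, so
$$\langle u-v,x-y\rangle=(\|x-z\|+\|y-z\|)(1-\langle u,v\rangle)\ge\tfrac12\|x-y\|.$$
If $\varrho(z-a)\le r/24$, then (2.1) and (2.2) give $\|\psi(x-a)-u\|\le1/8$ and $\|\psi(y-a)-v\|\le1/8$. Thus
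$$\langle\psi(x-a)-\psi(y-a),x-y\rangle\ge\tfrac14\|x-y\|.$$
The left side is nonnegative for every $a$, and its integral is at most $4\gamma\|x-y\|$. So each pair is a longest side of at most $16\gamma/p$ triples, and $\binom J3\le\binom J2\,16\gamma/p$. □

**Proposition 3.1.** *For every $\gamma>0$, the set $\mathcal T=\{t:\gamma<\|g_t\|\le2\gamma\}$ satisfies*
$$|\mathcal T|\le C\big(\sqrt{R/s}+\gamma^{-1}\log(1+R/s)\big).$$

*Proof.* By (3.1), the intervals $I_t=[F_{t+1},F_t]$, $t\in\mathcal T$, have total length at most $2\gamma R$. Convexity gives

$$|F_t-F_{t'}|\le2\gamma\|x_t-x_{t'}\|,\qquad t,t'\in\mathcal T.\tag{3.2}$$

Call a data point $a$ *near* at time $t$ if $\varrho(x_t-a)<\delta_t/(96\gamma)$, and *far* otherwise. Split $L_t=L_t^{\rm near}+L_t^{\rm far}$ accordingly. By (2.4), one of the two parts is at least $\gamma^2/(4\delta_t)$.

*The far part.* Fix $a$, and put $y_0=\inf_{t\in\mathcal T}(F_t+2\gamma\|x_t-a\|)$. By (3.2), $|F_t-y_0|\le2\gamma\|x_t-a\|$ on $\mathcal T$. When $a$ is far, it follows that $|y-y_0|\le98\gamma\,\varrho(x_t-a)$ on $I_t$. Apply Lemma 2.1 to these times with $h=0$, and integrate over $a$:
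$$\sum_{t\in\mathcal T}\delta_tL_t^{\rm far}\le C\gamma\log(1+R/s).$$
Hence at most $C\gamma^{-1}\log(1+R/s)$ times have $L_t^{\rm far}\ge\gamma^2/(4\delta_t)$.

*The near part.* Among the remaining times, let $J_h$ count those with $h<\delta_t\le2h$. Clearly $J_h\le2\gamma R/h$. By (3.2), these iterates have mutual distances at least $r=h/(2\gamma)$. The near points of each have mass at least $s\gamma^2/(8h)$ and satisfy $\varrho(x_t-a)<r/24$. If $J_h>0$, then $h>48\gamma s$, and Lemma 3.1 gives $J_h\le Ch/(\gamma s)$. Summing the smaller of the two bounds over $h\in2^{\mathbb Z}$ gives $C\sqrt{R/s}$. □

Both terms are needed.

**Proposition 3.2.** *If $\varepsilon\le1/16$ and $s\le\varepsilon R$, there is an instance on the line, of diameter at most $2R$, with*
$$T_\varepsilon\ge c\big(\sqrt{R/s}+\varepsilon^{-1}\log(R/s)\big).$$

*Proof.* Scale to $R=1$. We may use real masses, since finitely many iterates depend continuously on them.

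Put mass $1/2-2\varepsilon$ at $0$ and $1/2+2\varepsilon$ at $1$, and start at $\sqrt s$. For $x\in[\sqrt s,1/2]$ we have $3\varepsilon\le-F'(x)\le5\varepsilon$ and $L\ge1/(8x)$. On this interval, therefore, $x_t<x_{t+1}\le(1+40\varepsilon)x_t$. This gives $T_\varepsilon\ge c\varepsilon^{-1}\log(1/s)$, which suffices if $24\sqrt s>\varepsilon$.

Otherwise let $r=12\sqrt s\le\varepsilon/2$ and $J=\lfloor1/(2r)\rfloor$. Put masses $1/2\pm2\varepsilon$ at $\pm1$, and masses $p_j\in[0,6\varepsilon s/r]$ at $jr$ for $0\le j<J$. Then $\sum p_j\le\varepsilon$. Before normalizing the total mass, $2\varepsilon\le-F'\le6\varepsilon$ on $[0,1/2]$.

At $jr$ we have $L=p_j/s+L_j'$, where $0\le L_j'\le2+\varepsilon/r\le2\varepsilon/r$. Thus
$$p_j\mapsto s\big(|F'(jr)|/r-L_j'\big)$$
maps the box $[0,6\varepsilon s/r]^J$ continuously into itself. By Brouwer's theorem it has a fixed point. For these masses, the iterates from $0$ are $x_j=jr$, $j\le J$. Normalization leaves them unchanged and keeps the gradients above $\varepsilon$. Hence $T_\varepsilon>J$, so $T_\varepsilon\ge1/(24\sqrt s)$. Take the worse of the two instances. □

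Summing Proposition 3.1 over $\gamma=2^j\varepsilon<1$, and using (3.1), gives the main result of this section.

**Theorem 3.1.** *For $k=1$ and either smoothing,*
$$T_\varepsilon\le C\Big(\sqrt{R/s}\,\log(2/\varepsilon)+\varepsilon^{-1}\log(1+R/s)\Big),$$
*and $F_t-\min F\le\varepsilon R$ for all $t\ge T_\varepsilon$. For fixed $\varepsilon\le1/16$, the worst case of $T_\varepsilon$ has exact order $\sqrt{R/s}$ as $s\to0$.*

**Corollary 3.1.** *Let $f(x)=\int\|x-a\|\,d\mu$, with data not all equal. Start at the mean $x_0$ and take $s=\varepsilon f(x_0)$. Then $f(x_t)\le(1+8\varepsilon)\min f$ for all $t\ge C\varepsilon^{-1}\log(2/\varepsilon)$.*

*Proof.* Since $\|x_0-x\|\le f(x)$ for all $x$, we have $f(x_0)\le2\min f$. The oscillation of $F-f$ is at most $s$. So $\|x_0-x^*\|\le f(x^*)\le2f(x_0)=:R$, and $f(x_t)-\min f\le s+\varepsilon R$ for $t\ge T_\varepsilon$. □

## 4. Two Clusters

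With two clusters, reassignment may send a center back to the same data many times. We show that this requires the other center to move as well: the points exchanged act on both centers with nearly equal strength.

Denote the centers, in either order, by $A_t$ and $B_t$. Let $f_t(z)$ be the integral of $d(z-a)$ over the cluster of $B_t$. Put
$$\bar L(z)=\int\frac{d\mu(a)}{\varrho(z-a)},\qquad\Lambda_t=\bar L(A_t)+\bar L(A_{t+1}).$$

**Lemma 4.1.** *For every $z\in\mathbb R^n$,*
$$\|\nabla f_{t+1}(z)-\nabla f_t(z)\|\le12\sqrt{(\delta_t+\delta_{t+1})\Lambda_t}+2\Lambda_t\|z-B_{t+1}\|.$$

*Proof.* Write $A=A_{t+1}$, $B=B_{t+1}$ and $\omega=\sqrt{(\delta_t+\delta_{t+1})\Lambda_t}$. Let $\nu$ equal $\mu$ on the points that join $B$, and $-\mu$ on those that leave it. Put $\varrho_A=\varrho(A-a)$, $\varrho_B=\varrho(B-a)$ and $\varrho_*=\max\{\varrho_A,\varrho_B\}$.

Reassignment lowers the cost of such a point by $G(a)=|d(A-a)-d(B-a)|$. Hence $\int G\,d|\nu|\le\delta_t$. Also $\int d|\nu|/\varrho_*\le\Lambda_t$. Define
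$$u=\int\frac{A-a}{\varrho_*}\,d\nu,\qquad v=\int\frac{B-a}{\varrho_*}\,d\nu.$$
Then
$$\|u\|^2-\|v\|^2=\langle u-v,u+v\rangle=\int\frac{d\nu}{\varrho_*}\cdot\int\frac{\|A-a\|^2-\|B-a\|^2}{\varrho_*}\,d\nu.$$
By (2.3), the last integrand is at most $2G$ in absolute value. So $\|v\|\le\|u\|+\sqrt2\,\omega$.

By (2.1), both $1-\varrho_A/\varrho_*$ and $1-\varrho_B/\varrho_*$ are at most $\sqrt{G/\varrho_*}$. Their integrals against $|\nu|$ are thus at most $\omega$. Consequently $u$ and $v$ are within $\omega$ of $\int\psi(A-a)\,d\nu$ and $\int\psi(B-a)\,d\nu$, respectively.

The first of these integrals is the difference between the gradients at $A$ of its old and new cluster costs. By (2.2) and (2.4), its norm is at most $3\|g_t^A\|+\|g_{t+1}^A\|\le4\sqrt2\,\omega$. The second integral therefore has norm at most $10\omega$. Finally, (2.2) implies
$$\|\psi(z-a)-\psi(B-a)\|\le2\|z-B\|/\varrho_*+2(1-\varrho_B/\varrho_*).$$
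Integrating against $|\nu|$ completes the proof. □

For the rest of this section, $D=1$, $E=s^{2/3}\le1$, and constants depend only on $\varepsilon$. At each time $t<T_\varepsilon$, name the centers so that $\|g_t^B\|>\varepsilon$, and define $\Lambda_t$ using this naming. By (2.4),

$$\|B_{t+1}-B_t\|\le2\delta_t/\varepsilon,\qquad\delta_t\bar L(B_t)\ge\varepsilon^2/2.\tag{4.1}$$

**Lemma 4.2.** *The sum of $\Lambda_t$ over all $t<T_\varepsilon$ with $\delta_t\le E$ is at most $CE/s^2$.*

*Proof.* Fix data points $a,b$ and $i\in\{0,1\}$. Let $r_t=\max\{\varrho(A_{t+i}-a),\varrho(B_t-b)\}$. Since $F$ is symmetric and Lipschitz, (4.1) gives
$$|y-F(a,b)|\le r_t+3E/\varepsilon,\qquad y\in[F_{t+1},F_t].$$
Lemma 2.1 yields
$$\sum_t\frac{\delta_t}{\varrho(A_{t+i}-a)\,\varrho(B_t-b)}\le\frac1s\sum_t\frac{\delta_t}{r_t}\le\frac{CE}{s^2}.$$
Integrate over $a$ and $b$, and use the second inequality in (4.1). □

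**Theorem 4.1.** *For $k=2$ and either smoothing, $T_\varepsilon\le C_\varepsilon(1+D/s)^{5/6}$.*

*Proof.* By scaling and (2.5), assume $D=1$ and $s\le1$. Divide the times before $T_\varepsilon$ into blocks of $W$ consecutive times, leaving fewer than $W$ over. For a small constant $\vartheta$, call a block *quiet* if on it
$$\sum\delta_t\le E,\qquad\sum\Lambda_t\le\vartheta^2/E.$$
By Lemma 4.2, the number of other blocks is at most $1/E+CE^2/(\vartheta s)^2\le C\vartheta^{-2}s^{-2/3}$. It suffices to show that a quiet block forces $W\le Cs^{-1/6}$.

If $t$ and $t+1$ lie in a quiet block, then $\|g_{t+1}^A\|^2\le2\delta_{t+1}\Lambda_t\le2\vartheta^2<\varepsilon^2$. So the same center is named $B$ throughout the block. By (4.1), it travels a total distance of at most $2E/\varepsilon$.

Let $f$ be the function $f_t$ at the first time of the block. Sum Lemma 4.1 and use the Cauchy–Schwarz inequality. On the convex hull of the positions of $B$, and for every $t$ in the block, we get
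$$\|\nabla f_t-\nabla f\|\le C\vartheta\le\varepsilon/4.$$
It follows that
$$\delta_t':=f(B_t)-f(B_{t+1})\ge\frac{\|g_t^B\|^2}{2L_t^B}-\frac{\varepsilon\|g_t^B\|}{4L_t^B}\ge\frac{\varepsilon^2}{4\bar L(B_t)}.$$
Since $f$ is $1$-Lipschitz, $\sum\delta_t'\le2E/\varepsilon$.

Put $h=\sqrt{Es}$. At most $C\sqrt{E/s}$ times have $\delta_t'>h$. For the others, apply Lemma 2.1 to the intervals $[f(B_{t+1}),f(B_t)]$, with $y_0=f(a)$, $K=1$ and $r_t=\varrho(B_t-a)$. Integrating over $a$ gives $\sum\delta_t'\bar L(B_t)\le C\sqrt{E/s}$. Each term is at least $\varepsilon^2/4$. Hence $W\le C\sqrt{E/s}=Cs^{-1/6}$. □

## 5. Three Clusters

With three centers, one of them can give away a point and receive an almost identical one. It hardly feels the exchange, while the other two feel it fully. We build an instance in which this happens every few iterations. A center $A$ descends a very long valley, and two centers $B,B'$ are held near $0$ and $2e_1$.

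The valley is a chain of gears. Its idea comes from Nesterov's Chebyshev–Rosenbrock functions (see [6]) and from Whitney's example [13]. The way we realize it by data builds on the Fourier representation of functions by ridges, due to Barron [1] and Breiman [4].

Fix $N\ge2$ and $n=2N+4$. Let $M$ be a large integer, and put
$$\lambda=M^{-1/2},\qquad\gamma=\lambda^{N+7},\qquad 0<s\le\lambda\gamma^2.$$
Constants in $O(\cdot)$ depend only on $N$. The notation $o(\cdot)$ refers to $\lambda\to0$ with all other constants fixed.

### 5.1. Prescribing the objective of one center

Let $X^0=\frac12(e_1+e_2+e_3)$. We describe $A$ by the inverted coordinates
$$X=A/\|A\|^2-X^0,\qquad\|X\|\le2\lambda.$$
The point $X=0$ corresponds to $A^0=\frac43X^0$. For every $a$,

$$\|a\|^2-\|A-a\|^2=\|A\|^2\big(2\langle a,X^0+X\rangle-1\big).\tag{5.1}$$

Call a unit vector $\xi$ *admissible* if $\xi_1+\xi_2+\xi_3>0$ and $\xi_2+\xi_3>0$. We use only a compact set of admissible vectors, depending on $N$. For $|b|\le2\lambda$, put
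$$a(\xi,b)=\frac{\xi}{2\langle\xi,X^0\rangle+2b}.$$
These points are bounded, stay away from $0$ and $A^0$, and are closer to $0$ than to $2e_1$ by a fixed margin. By (5.1),

$$d(a)-d(A-a)=\kappa(X,\xi,b)\,(\langle\xi,X\rangle-b),\qquad a=a(\xi,b),\tag{5.2}$$

where
$$\kappa=\frac{\|A\|^2}{(\langle\xi,X^0\rangle+b)(\varrho(a)+\varrho(A-a))}.$$
A *segment* with direction $\xi$ and density $w$ is the image of the measure $w(b)\,db/\kappa(0,\xi,0)$ on $[-2\lambda,2\lambda]$ under $a(\xi,\cdot)$. The *potential* of a measure $\nu$ is
$$\Phi_\nu(X)=\int\min\{d(A-a),d(a)\}\,d\nu(a).$$

For functions on the ball $\|X\|\le2\lambda$, define
$$\|f\|_*=\inf\Big\{\sum_j|c_j|(\lambda^{-1}+\|\omega_j\|)^2:\ f(X)=\sum_jc_je^{i\langle\omega_j,X\rangle}\Big\}.$$
The next two lemmas are proved in the appendix.

**Lemma 5.1.** *Let $f$ be a smooth function of $j$ of the coordinates, vanishing where these have norm greater than $r\le3\lambda$. Suppose its derivatives of each order $i\ge0$ are $O_i(\ell^{2-i})$, where $\ell\le r$. Then $\|f\|_*=O((r/\ell)^{j/2})$.*

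After a cutoff, this gives $\|X_i\|_*=O(1/\lambda)$. It also shows that, for a function with bounded derivatives, the Taylor remainders at $0$ after degrees one and two have norms $O(1)$ and $O(\lambda)$.

**Lemma 5.2.** *There are $c_*>0$ and $H=\operatorname{diag}(h_1,\dots,h_4,0,\dots,0)$, with $0.8\le h_i\le1-1/n$, such that the following holds for small $\lambda$. For every real $f$ with $\|f\|_*\le c_*$, there is a nonnegative measure $\nu$ with*
$$\|\nabla\Phi_\nu(X)-HX-\nabla f(X)\|\le|X_3|/100.$$
*It consists of equal atoms at the points $A^0\pm e_i/4$ of total mass $9/64$, further atoms at distance $1/4$ from $A^0$ of total mass $O(\lambda)$, and countably many segments with $\sum\sup w=O(1)$.*

### 5.2. The data-set

Write $X=(X_1,\dots,X_4,z_1,\dots,z_N)$ with $z_j=\rho_je^{i\theta_j}\in\mathbb C$, and put $\phi_j=M\theta_j-\theta_{j+1}$. On the region $|\rho_j-\lambda^j|\le\lambda^j/2$, $|\theta_1|\le1$, $|\phi_j|\le1$ (modulo $2\pi$), define
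$$U_0=\frac{\sqrt\lambda}2\sum_{j=1}^N(\rho_j-\lambda^j)^2-\lambda^9\theta_1+\sum_{j=1}^{N-1}\lambda^{2j+9}\Big(\phi_j+\frac{\phi_j^2}2\Big).$$
Extend each term using fixed smooth periodic functions of $\theta_1$ or $\phi_j$, and fixed cutoffs supported in $(1/4,2)$ of those ratios $\rho_j/\lambda^j$ that it involves. For the $j$th term of the last sum, Lemma 5.1 with $\ell=\lambda^{j+2}$ and $r=3\lambda^j$ gives norm $O(\lambda^5\lambda^{-4})$. The other terms have norm $O(\sqrt\lambda)$. So $\|U_0\|_*=O(\sqrt\lambda)$.

The last gear will drive an oscillation through the functions

$$u\mapsto\sin(\sin\theta)\sin(\phi-u\sin\theta)+\sin(\cos\theta)\sin(\phi'+2u\cos\theta).\tag{5.3}$$

A frequency here vanishes only together with its amplitude. If the two frequencies agree in absolute value, the amplitudes do not. Each function is therefore a nonzero trigonometric polynomial of mean zero, and takes both signs on $[0,\infty)$. By compactness in $(\theta,\phi,\phi')$, there are $c_0\in(0,1]$ and $C_0\ge1$ such that each takes values above $c_0$ and below $-c_0$ on $[0,C_0]$.

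We choose further constants in this order: $\beta$ small, $\alpha\le\beta/20$ small, $C_1$ large, $K\ge C_1$ large, and $\tau\le K^{-2}$ small. Put
$$\ell=\gamma/\beta,\qquad\bar y=c_0\alpha\ell/100,\qquad\sigma=K\gamma,\qquad\Sigma=\sum_{j=1}^N\lambda^{2j},$$
$$S(z)=\sin(\lambda^{-N}\operatorname{Im}z)\sin(\operatorname{Re}z/\ell)+\sin(\lambda^{-N}\operatorname{Re}z)\sin(2\operatorname{Im}z/\ell),$$
$$U=U_0+\bar yX_2-\alpha\ell^2\sin(X_4/\ell)\,S(z_N).$$
The last term is a trigonometric polynomial of norm $O(\alpha)$. The data have four parts.

(a) Equal atoms at the points $\pm2se_i$, of total mass $1$, and their translates by $2e_1$.

(b) Atoms of mass $\tau$ at
$$p=e_1+\sigma(e_2-e_1),\qquad p'=e_1+\sigma\big(\tfrac14e_1+\Sigma e_2+\tfrac12e_3\big),\qquad\bar p=A^0+\tfrac14(A^0-e_1).$$

(c) An atom at $q=e_2+e_4$. By (5.1), we can choose its mass, of order $\bar y$, so that its cost when assigned to $A$ is a constant minus $2\bar y(X_2+X_4)\kappa_q(X)$, with $\kappa_q$ smooth and $\kappa_q(0)=1$.

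(d) The measure of Lemma 5.2 for $f=U-\tau(V-V(0))$, where $V(X)=d(A-p)+d(A-\bar p)$. The lemma applies because $\nabla V(0)=O(\sigma)$, so that $\|f\|_*=O(\alpha+\tau)+o(1)$.

The total mass lies between $2$ and $3$. We work with this unnormalized measure, which gives the same iterates.

To obtain a finite data-set, take a large sample from it. Clusters are intersections of two half-spaces, and the integrands defining $g^l,L^l$ are bounded and Lipschitz in the center. By the uniform law of large numbers, some sample reproduces all $g^l,L^l$ within $s$, for all centers in a fixed large ball. We use that sample and include this error in the estimates below.

Start at $B=0$, $B'=2e_1$, $(X_1,\dots,X_4)=(0,\bar y,0,0)$ and $z_j=\lambda^j$.

### 5.3. The motion of the centers

Follow the angles continuously from $\theta_j=0$. Put $u_j=\sqrt\lambda(\rho_j-\lambda^j)$ for $j\le N$, and $v_j=\lambda^{j+7}\phi_j$ for $j<N$.

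**Proposition 5.1.** *For small $\lambda$ and all $t\le\lambda^{-2N-5}/4$:*

(i) *$B$ and $B'$ are within $O(\tau s)$ of $0$ and $2e_1$;*

(ii) *$|X_1|,|X_3|\le C_1\gamma^2$;*

(iii) *$\bar y/4\le|X_2|\le2\bar y$ and $|X_4|\le4\alpha\ell$;*

(iv) *$|u_j|,|v_j|\le\beta\gamma$ and $|\theta_N|\le2t\lambda^7$.*

*Moreover, $p'$ is assigned to $B'$ exactly when $X_2>0$.*

*Proof.* Statements (i)–(iv) hold initially. Assume them at time $t$. They imply $|\phi_j|\le\lambda$ and $|\theta_1|\le M^{1-N}|\theta_N|+o(1)<1$, so the formula for $U_0$ applies. They also give $\|X\|^2=\Sigma+o(\gamma)$.

*The assignment.* The first coordinates of $p$ and $p'$ are $1-\sigma$ and $1+\sigma/4$. So $p$ is closer to $B$ than to $B'$, and the reverse holds for $p'$. From (5.1) and $\|A\|^{-2}=\|X^0+X\|^2$,

$$\frac{\|p\|^2-\|A-p\|^2}{\|A\|^2}=2(1-\sigma)X_1+2\sigma X_2,\tag{5.4}$$

$$\frac{\|2e_1-p'\|^2-\|A-p'\|^2}{\|A\|^2}=\Big(2-\frac\sigma2\Big)X_1-\sigma(1-2\Sigma)X_2+\sigma(\Sigma-\|X\|^2).\tag{5.5}$$

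For large $K$, these have the signs of $X_2$ and $-X_2$, and absolute values at least $\gamma^2$. The displacements in (i) are $o(\gamma^2)$. Thus for $X_2>0$, the points $p,p'$ go to $A,B'$. For $X_2<0$, they go to $B,A$.

The point $\bar p$ and the atoms of (d) go to $A$. The point $q$ and the segments are divided between $A$ and $B$. Since $B=O(s)$, only segment mass $O(s)$ is assigned differently than in the definition of $\Phi_\nu$.

*The exchange of $p$ and $p'$.* Up to additive constants, $d(A-p)$ and $d(A-p')$ are smooth negative multiples of (5.4) and (5.5). Both expressions are $O(\sigma\gamma)$. Hence, in each of the two $X$-gradients, the third coordinate is $O(\sigma\gamma)$, and all coordinates except the first are $O(\sigma)$. Both gradients have length $\|A\|^2+O(s^2)$ and negative first coordinate. Their difference is therefore $O(\sigma)$, and is $O(\sigma^2)$ in the first and third coordinates.

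*The step of $A$.* The derivative of the inversion is $\|A\|^{-2}$ times an orthogonal matrix. A step of SAMBA is thus a gradient step in $X$ with step-size $h=1/(L\|A\|^4)$, up to an error quadratic in the gradient. Here the gradient is $O(\gamma)$, as the formulas below show. Also $L=9/16+O(\tau)+o(1)$ and $\|A^0\|^4=16/9$, so we may assume $|h-1|\le1/(100n)$.

Let $\chi=1$ if $q$ is assigned to $A$, and $\chi=0$ otherwise. We obtain

$$X^+=X-h\big(HX+\nabla U(X)-2\bar y\chi\,\kappa_q(X)(e_2+e_4)+r+r'\big).\tag{5.6}$$

Here $\|r\|\le|X_3|/100+O(\gamma^2)$, using $\tau K^2\le1$. The vector $r'$ has zero first and third coordinates and norm $O(\tau K\gamma)$. For small $\tau$ and $\lambda$, we have $\|r+r'\|\le\beta\bar y/10$. Note that $0\le1-hh_i\le1/4$.

Since $U$ does not depend on $X_1$ or $X_3$, (5.6) preserves (ii) when $C_1$ is large. Its second and fourth coordinates read

$$X_2^+=(1-hh_2)X_2+(2\chi-1)\bar y+r_2,\qquad|r_2|\le\bar y/8,\tag{5.7}$$

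$$X_4^+=(1-hh_4)X_4+h\big(\alpha\ell\cos(X_4/\ell)S(z_N)+r_4\big),\qquad|r_4|\le3\bar y.\tag{5.8}$$

These preserve (iii).

*The gears.* With the conventions $v_0=0$ and $v_N=-\gamma$, differentiation gives
$$\partial_{\rho_j}U_0=u_j,\qquad\lambda^{-j}\partial_{\theta_j}U_0=v_j-\lambda v_{j-1}.$$
The term containing $S$ has $z$-gradient at most $16\alpha^2\ell\le\beta\gamma/25$. Passing to polar coordinates costs $o(\gamma)$, because $\gamma=o(\lambda^N)$ and $\rho_j/\lambda^j=1+o(1)$. So, with errors at most $\beta\gamma/5$,

$$\rho_j^+-\rho_j\approx-hu_j,\qquad\lambda^j(\theta_j^+-\theta_j)\approx-hv_j.\tag{5.9}$$

For $j<N$ we have $v_j^+-v_j=\lambda^5\big[\lambda^j(\theta_j^+-\theta_j)-\lambda^{j+2}(\theta_{j+1}^+-\theta_{j+1})\big]$. Therefore
$$|u_j^+|\le(1-h\sqrt\lambda)|u_j|+\sqrt\lambda\,\beta\gamma/4,\qquad|v_j^+|\le(1-h\lambda^5)|v_j|+\lambda^5\beta\gamma/4.$$
Also $|\theta_N^+-\theta_N|\le2\lambda^7$. This preserves (iv).

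*The other centers.* Write $y=B/s$ or $y=(B'-2e_1)/s$. The atoms of (a) contribute $\Gamma(y)$ to the gradient and $\Lambda(y)/s$ to $L$, where $\Gamma,\Lambda$ are independent of $s$ and smooth near $0$. Direct computation gives
$$\Gamma(0)=0,\qquad D\Gamma(0)=(1-\zeta)\Lambda(0)I,$$
with $\zeta=1/n$ for Moreau smoothing and $\zeta=4/(5n)$ for direct smoothing. The remaining data contribute $O(1)$ to $L$, and a vector $b_t$ with $\|b_t\|\le2\tau$ to the gradient. Thus

$$y^+=y-\frac{\Gamma(y)+b_t}{\Lambda(y)+O(s)}=\zeta y+O(\|y\|^2+\tau),\tag{5.10}$$

which preserves (i). □

**Proposition 5.2.** *There is $P$, independent of $\lambda$ and $s$, such that $X_2$ changes sign within any $P$ consecutive times in the range of Proposition 5.1.*

*Proof.* Fix $J$ with $4^{1-J}\le c_0/5$, and consider $\lceil2C_0/\beta\rceil+J$ consecutive times. During them $\theta_N$ changes by $o(1)$. By (5.9), each step moves $z_N/\ell$ by $\beta h$ along the initial tangent, with error $O(\beta^2)$.

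Hence $S(z_N)$ equals a function (5.3), sampled with increments $\beta h$, up to an error $O(\beta)+o(1)$. These functions are $3$-Lipschitz. For small $\beta$, there are thus $J$ consecutive times with $S\ge c_0/2$, and $J$ consecutive times with $S\le-c_0/2$.

After a run of the first kind, (5.8) gives $X_4\ge(0.4c_0-4^{1-J})\alpha\ell>3\bar y$. Then $X_2+X_4>\bar y$, so $q$ goes to $A$, and (5.7) gives $X_2^+>0$. A run of the second kind gives $X_2^+<0$ in the same way. □

We can now prove the lower bound.

**Theorem 5.1.** *For every $\eta>0$ there are $n$ and $\varepsilon,c>0$ with the following property. For every $k\ge3$, either smoothing, and all sufficiently large $D/s$, there is an instance in $\mathbb R^n$ with*
$$T_\varepsilon\ge c\,(D/s)^{1-\eta}.$$

*Proof.* Let $g_t=\Gamma(y_t)+b_t$ be the gradient of $B'$ in the construction. By Proposition 5.1, $b_t=\tau e_1+o(1)$ if $X_2>0$, and $b_t=o(1)$ otherwise. From (5.10),
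$$g_{t+1}=G_tg_t+b_{t+1}-b_t,\qquad G_t=\zeta I+O(\tau).$$
For small $\tau$, the singular values of $G_t$ lie in $[1/(2n),1/4]$. Since $\|g_0\|=\tau+o(1)$, induction gives $\|g_t\|\le2\tau$.

When $X_2$ changes sign, it follows that $\|g_{t+1}\|\ge\tau/3$. At other times, $\|g_{t+1}\|\ge\|g_t\|/(2n)-o(1)$. By Proposition 5.2, $\|g_t\|\ge\tau(2n)^{-P}/4$ throughout. After normalizing the mass, we get
$$T_\varepsilon\ge\lambda^{-2N-5}/4\qquad\text{for }\varepsilon=\tau(2n)^{-P}/13.$$

Given a small $s$, choose the largest $M$ with $s\le\lambda\gamma^2=\lambda^{2N+15}$. Then $T_\varepsilon\ge c\,s^{-(2N+5)/(2N+15)}$, and the diameter is $O(1)$. Choose $N$ with $10/(2N+15)\le\eta$, and rescale. For $k>3$, place the extra centers at a large fixed distance, where they receive no points. □

## 6. Appendix: Proofs of Lemmas 5.1 and 5.2

The norm $\|\cdot\|_*$ is complete, bounds the norm of the Hessian, and satisfies $\|fg\|_*\le\lambda^2\|f\|_*\|g\|_*$.

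*Proof of Lemma 5.1.* Expand $f$ in a Fourier series of period $8\lambda$ in its $j$ variables. By Cauchy–Schwarz and Parseval,
$$\|f\|_*\le\frac9{\ell^2}\Big(\sum_\omega(1+\ell\|\omega\|)^{-2j}\Big)^{1/2}\Big(\sum_\omega(1+\ell\|\omega\|)^{2j+4}|c_\omega|^2\Big)^{1/2}.$$
The two square roots are $O((\lambda/\ell)^{j/2})$ and $O(\ell^2(r/\lambda)^{j/2})$. □

*Proof of Lemma 5.2.* We ignore additive constants in potentials, and measure errors in $\|\cdot\|_*$.

*Step 1: Atoms and segments.* An atom of mass $w$ at distance $1/4$ from $A^0$ has a linear potential, up to an error $O(w)$. Choosing its position, we obtain any linear function $\langle v,X\rangle$ with $w=O(\|v\|)$.

For $\omega\in\mathbb R$, let $W_\omega$ solve $W_\omega''(u)=e^{i\omega u}$ with $W_\omega(-2\lambda)=W_\omega'(-2\lambda)=0$. Then $\|W_\omega(\langle\xi,X\rangle)\|_*=O(1)$. For $|\omega|\le1/\lambda$, this follows from Lemma 5.1 after a cutoff. Otherwise $W_\omega$ equals $-\omega^{-2}e^{i\omega u}$ plus an affine function with slope $O(\lambda)$ and constant term $O(\lambda^2)$.

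By (5.2), a segment with the complex density $e^{i\omega b}$ has potential
$$-\int_{-2\lambda}^{2\lambda}(\langle\xi,X\rangle-b)_+\,\frac{\kappa(X,\xi,b)}{\kappa(0,\xi,0)}\,e^{i\omega b}\,db.$$
The quotient is holomorphic and bounded on a fixed polydisc in $(X,b)$. Expand it in a power series, whose constant term is $1$. Multiplication by $X_i$ has operator norm $O(\lambda)$. On $[-2\lambda,2\lambda]$, the function $b$ is a sum of exponentials whose coefficients have absolute sum $O(\lambda)$. So a monomial of degree $j$ contributes at most $C(C\lambda)^j$, and the potential is

$$-W_\omega(\langle\xi,X\rangle)+O(\lambda).\tag{6.1}$$

*Step 2: The base measure.* Let $\Xi$ consist of the normalizations of
$$e_3,\qquad e_3\pm e_i/4,\qquad e_3\pm e_i/4\pm e_j/4\qquad(i\ne j,\ \ i,j\ne3).$$
These vectors are admissible. Their matrices $\xi\xi^T$ span the symmetric matrices and have a diagonal sum.

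Give each a segment of small constant density $w_0$. For each $i\ge5$, add two segments of equal constant density, in the admissible directions of $w_0e_3\pm e_i$. Then $Q=\sum w\,\xi\xi^T$ is diagonal. We can choose these densities, depending only on $N$, so that $Q_{ii}=1-1/n$ for $i\ge5$ and $Q_{ii}\le0.05$ for $i\le4$.

The atoms at $A^0\pm e_i/4$, of total mass $9/64$, have zero gradient at $X=0$. Their $X$-Hessian there is $(1-1/n)I+O(s^2)$. Put $H=(1-1/n)I-Q$. By (6.1), after adding one atom to cancel the linear term, we obtain a measure with potential
$$\tfrac12\langle HX,X\rangle+f_{\rm base},\qquad\|f_{\rm base}\|_*=O(\lambda).$$

*Step 3: One correction.* Let $g$ be real, and take a representation of it of cost at most $2\|g\|_*$. In each exponential $e^{i\langle\omega,X\rangle}$, replace the factor $e^{i\omega_3X_3}$ by
$$\cos(\Omega X_3)+i\frac{\omega_3}\Omega\sin(\Omega X_3),\qquad\Omega=2(\lambda^{-1}+\|\omega\|).$$
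The real part $\tilde g$ of the resulting sum has the same value and gradient as $g$ on $\{X_3=0\}$. It is a sum of terms $\operatorname{Re}(ce^{i\omega'\langle\xi,X\rangle})$ with $\omega'\ge1/\lambda$ and $\sum|c|\omega'^2=O(\|g\|_*)$. Each $\xi$ is the normalization of some $e_3+v$ with $v\perp e_3$ and $\|v\|\le1/2$, and so lies in a fixed compact admissible set.

For each term, take a segment with the nonnegative density $\omega'^2\big(|c|+\operatorname{Re}(ce^{i\omega'b})\big)$. By (6.1), its potential is
$$\operatorname{Re}(ce^{i\omega'\langle\xi,X\rangle})-\tfrac12|c|\omega'^2\langle\xi,X\rangle^2$$
plus a linear function and an error. Both the slope and the error are $O(\lambda|c|\omega'^2)$. Cancel the quadratic term with signed constant densities in the directions $\Xi$, and then cancel the linear term with an atom.

We have built a measure with potential $\tilde g-g'$, where $\|g'\|_*=O(\lambda\|g\|_*)$. Its densities have $\sum\sup|w|=O(\|g\|_*)$, and its atoms have mass $O(\lambda\|g\|_*)$. It can be negative only on the segments of $\Xi$.

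*Step 4: Iteration.* Start with $g_0=f-f_{\rm base}$ and repeat Step 3 with $g_{j+1}=g_j'$. For small $\lambda$, the corrections decrease geometrically. Add them all to the base measure. For small $c_*$ and $\lambda$, the negative densities total less than $w_0$, so the resulting measure $\nu$ is nonnegative. Its potential is
$$\tfrac12\langle HX,X\rangle+f+\sum_j(\tilde g_j-g_j).$$
The last sum has zero gradient on $\{X_3=0\}$. Its Hessian has norm $O(c_*+\lambda)$, which we may take to be at most $1/100$. Its gradient is therefore at most $|X_3|/100$. □
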